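\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bc}{\mathbf{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Weston-Watkins Hinge Loss and Non-Monotone Noise Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Weston-Watkins (WW) support vector machine is known for coping with heavy label noise. Wang and Scott explained this through the ordered partition loss: if the clean label is deterministic, the WW-hinge loss recovers it at every level of symmetric noise. We ask which noise levels are tolerated when the clean label is not deterministic, and give a complete answer. Apart from $[0,1)$ itself, the possible sets of tolerated levels are exactly the finite unions of open subintervals of $[0,1)$ that stay away from $1$. Thus, adding noise can break and repair the classifier any number of times, at prescribed levels. To prescribe $n$ levels, $\Theta(n)$ classes are sufficient and in general necessary. The effect persists when the Bayes error is arbitrarily small, and we determine all continuous curves of accuracy against noise in that limit. For non-uniform noise that preserves the Bayes label, the largest possible number of alternations with $k$ classes is $k^{\Theta(\log k)}$.
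\end{abstract}

\section{Introduction}

Symmetric label noise replaces each training label, with probability $\eps$, by a uniformly random one. It leaves the Bayes classifier unchanged, so a surrogate loss that is calibrated with respect to the 0-1 loss is unaffected by it in the infinite sample limit. For an uncalibrated surrogate, one expects a breakdown level below which the surrogate works and above which it fails.

This is what happens for the Crammer-Singer (CS) hinge loss \cite{cs}, which recovers the most likely label as long as that label keeps a majority \cite{liu}. The Weston-Watkins (WW) hinge loss \cite{ww} is also uncalibrated, but Do\u{g}an et al.\ \cite{dogan} found it to be far more resistant to noise. Wang and Scott \cite{ws} accounted for this by relating its minimizers to \emph{ordered partitions} of the labels. They deduced that a deterministic label is recovered for every $\eps<1$.

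We study what happens when the clean label is random, even slightly. It turns out that the WW-hinge loss has no breakdown level. For example, there are problems with Bayes error below $0.1\%$ on which the population WW classifier is Bayes optimal at $60\%$ noise, is right about a third of the time at $70\%$ noise, and is Bayes optimal again at $80\%$ noise. We characterize all such patterns.

\subsection{Related work}

Liu \cite{liu} and Tewari and Bartlett \cite{tb} showed that the WW- and CS-hinge losses are not calibrated. The closest work to ours is that of Wang and Scott \cite{ws}, who introduced the ordered partition loss and gave two sufficient conditions for the argmax of a WW minimizer to be the Bayes label. One is a majority, and the other is symmetric noise applied to a deterministic label. Finocchiaro et al.\ \cite[Section 5.4]{ffw} use the level sets of the ordered partition loss to locate the distributions that cause inconsistency. Related questions for the structured version of the CS-hinge loss are treated by Nowak-Vila et al.\ \cite{nowak} and Fei and Luo \cite{fei}. We are not aware of earlier work that follows the WW minimizer of a general distribution as the noise level varies.

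Long and Servedio \cite{ls} showed that symmetric noise can defeat convex potentials over linear classifiers. Their failure comes from the restricted hypothesis class, whereas we minimize over all functions. Losses whose sum over the labels is constant have minimizers that do not depend on the noise level \cite{unhinged,ghosh}. The function $B$ in Section~\ref{sec:tol} measures how far the WW-hinge loss is from having this property. Results saying that any curve is possible are known in other settings, such as the convergence of GMRES \cite{gmres} and the risk of linear regression as a function of dimension \cite{descent}.

Our proofs view the ordered partition loss as the length of a path. The same objective, with its dynamic program, appears in the study of expanding ring search by Chang and Liu \cite{chang}. For non-uniform noise we rely on bounds for parametric shortest paths. These go back to Gusfield \cite{gusfield} and Carstensen \cite{carstensen}, and the planar lower bound that we need is due to Gajjar and Radhakrishnan \cite{gr}.

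\subsection{Our contributions}

We introduce the \emph{tolerance set} of a class distribution, and in Theorem~\ref{thm:sets} we determine which sets arise. Theorem~\ref{thm:sizes} shows that the number of labels tied for the top score can be prescribed as a function of the noise level, subject to one necessary inequality, even when the clean label is almost deterministic. In Section~\ref{sec:acc} we deduce a characterization of accuracy curves. In Section~\ref{sec:count} we show that our construction uses the optimal number of classes up to a constant factor, that Zipf's law already alternates an unbounded number of times, and that the worst case under non-uniform noise is $k^{\Theta(\log k)}$ alternations.

\subsection{Notations}

The number of classes is $k\ge3$, and $[k]=\{1,\dots,k\}$. We write $\Delta^k$ for the probability simplex, $\one$ for the all ones vector, and $\argmax v$ for the set of indices at which $v\in\mathbb R^k$ is largest. For $p\in\Delta^k$ and $\eps\in[0,1)$, the noisy version of $p$ is
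\[
p^\eps=(1-\eps)p+\tfrac{\eps}{k}\one .
\]
Open subsets of $[0,1)$ are taken in the relative topology, so $[0,\frac12)$ is an open interval.

\subsection{Background}

Let $h(t)=\max\{0,1-t\}$. The WW-hinge loss is $[L(v)]_y=\sum_{i\ne y}h(v_y-v_i)$. It is convenient to allow unnormalized weights. For nonzero $w\in\mathbb R^k_+$, let $\Gamma(w)=\argmin_{v\in\mathbb R^k}\langle w,L(v)\rangle$. Following \cite{ws}, let $\Omega$ be the set of $p\in\Delta^k$ such that $\argmax p$ is a singleton and equals $\argmax v$ for every $v\in\Gamma(p)$.

If $v_i<v_j$, then $[L(v)]_i>[L(v)]_j$. Exchanging $v_i$ and $v_j$ changes $\langle w,L(v)\rangle$ by
\begin{equation}\label{eq:swap}
(w_i-w_j)\big([L(v)]_j-[L(v)]_i\big).
\end{equation}
Hence minimizers preserve order: $w_i>w_j$ implies $v_i\ge v_j$ for all $v\in\Gamma(w)$.

An \emph{ordered partition} $\bS=(S_1,\dots,S_l)$ is a list of nonempty sets, called buckets, that partition $[k]$. Let $\varphi(\bS)\in\mathbb R^k$ take the value $-(j-1)$ on $S_j$. With $c_j=|S_1\cup\dots\cup S_j|$, the \emph{ordered partition loss} is
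\begin{equation}\label{eq:op}
[\ell(\bS)]_y=-1+\sum_{j=0}^{l-1}c_{j+1}\,\mathbb I\{y\notin S_1\cup\dots\cup S_j\}.
\end{equation}
Let $\gamma(w)$ be the set of ordered partitions minimizing $\langle w,\ell(\bS)\rangle$.

\begin{theorem}[{Wang and Scott \cite[Section 3]{ws}}]\label{thm:ws}
We have $L(\varphi(\bS))=\ell(\bS)$ for every $\bS$, and $\min_v\langle w,L(v)\rangle=\min_{\bS}\langle w,\ell(\bS)\rangle$ for every $w$.
\end{theorem}

Unlike \cite{ws}, we allow the partition with one bucket. The theorem is unaffected, because $L(0)=(k-1)\one=\ell(([k]))$.

\section{The tolerance set}\label{sec:tol}

\begin{definition}
The \emph{tolerance set} of $p\in\Delta^k$ is $\Tol(p)=\{\eps\in[0,1):p^\eps\in\Omega\}$.
\end{definition}

To compute it, we first pass from score vectors to ordered partitions. Wang and Scott \cite[Section 5]{ws} show that $\argmax v$ is contained in an optimal top bucket. The standard device of rounding with a common shift (see, e.g., \cite{btv}) gives equality.

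\begin{lemma}\label{lem:top}
We have $\{\argmax v:v\in\Gamma(w)\}=\{S_1:\bS\in\gamma(w)\}$.
\end{lemma}
\begin{proof}
The inclusion $\supseteq$ follows from Theorem~\ref{thm:ws}. Let $v\in\Gamma(w)$, translated so that its largest entry is $0$, and put $v^t=\lfloor v+t\one\rfloor$ for $t\in[0,1)$. The difference $v^t_y-v^t_i$ is the floor or the ceiling of $v_y-v_i$, and its average over $t$ is $v_y-v_i$. Since $h$ is affine between consecutive integers, $L(v)=\int_0^1L(v^t)\,dt$. As $v^t=v^0$ for small $t$, it follows that $v^0\in\Gamma(w)$.

Let $\bS$ list the level sets of $v^0$ from highest to lowest. Passing from $v^0$ to $\varphi(\bS)$ keeps positive differences at least $1$ and moves negative differences toward $0$. So no entry of the loss increases, and $\bS\in\gamma(w)$. Finally, $S_1=\argmax v$.
\end{proof}

Now let $w_1\ge\dots\ge w_k$ and $T(c)=\sum_{i>c}w_i$. A \emph{path} is a sequence of integers $\bc=(0=c_0<\dots<c_l=k)$. We call $c_1,\dots,c_{l-1}$ its \emph{cuts} and $c_1$ its \emph{first step}. A path is \emph{optimal} if it minimizes
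\[
\cost_w(\bc)=\sum_{j=0}^{l-1}c_{j+1}T(c_j).
\]
Repeating an entry $c$ adds $cT(c)\ge0$ to this sum. When we improve a path by moving a cut, we may therefore let it collide with a neighbor.

\begin{lemma}\label{lem:path}
The values of $|\argmax v|$ for $v\in\Gamma(w)$ are exactly the first steps of optimal paths. Every optimal path satisfies
\begin{equation}\label{eq:local}
c_1w_1\le T(0)\qquad\text{and}\qquad w_{c_j+1}\le\frac{T(c_{j-1})}{c_{j+1}}\le w_{c_j}\quad(1\le j<l).
\end{equation}
\end{lemma}
\begin{proof}
If $\bS$ has cumulative bucket sizes $\bc$, then \eqref{eq:op} gives $\langle w,\ell(\bS)\rangle+T(0)\ge\cost_w(\bc)$, with equality when the buckets are consecutive intervals. The first claim now follows from Lemma~\ref{lem:top}. If $c_1\ge2$, inserting the cut $1$ changes the cost by $T(0)-c_1w_1$. Moving $c_j$ up or down by one changes it by $T(c_{j-1})-c_{j+1}w_{c_j+1}$ or $c_{j+1}w_{c_j}-T(c_{j-1})$, respectively. None of these changes can be negative.
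\end{proof}

Thus, if $p_1>p_2\ge\dots\ge p_k$, then $p\in\Omega$ if and only if every optimal path has first step $1$.

Noise enters in a simple way. The vector $p^\eps$ is proportional to $p+\lambda\one$ with $\lambda=\eps/(k(1-\eps))$. Since $c_{j+1}(k-c_j)=c_j(k-c_{j+1})+k(c_{j+1}-c_j)$, we have
\begin{equation}\label{eq:noise}
\cost_{p+\lambda\one}(\bc)=\cost_p(\bc)+\lambda B(\bc)+\lambda k^2,
\qquad B(\bc)=\sum_{j=0}^{l-1}c_j(k-c_{j+1}).
\end{equation}

For an example, take $p=(0.48,0.35,0.17,0)$. The eight paths are as follows.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
cuts & none & $1$ & $2$ & $3$ & $1,2$ & $1,3$ & $2,3$ & $1,2,3$\\
\midrule
$\cost_p$ & $4$ & $3.08$ & $2.68$ & $3$ & $2.72$ & $2.56$ & $2.51$ & $2.55$\\
$B$ & $0$ & $0$ & $0$ & $0$ & $2$ & $1$ & $2$ & $4$\\
\bottomrule
\end{tabular}
\end{center}
The optimal partition changes from $12|3|4$ to $1|23|4$ at $\lambda=0.05$, and then to $12|34$ at $\lambda=0.12$. Hence $\Tol(p)=(\frac16,\frac{12}{37})$. The loss fails on clean data and is repaired by $25\%$ noise. This cannot happen for $k=3$, where the only path with $B>0$ has first step $1$.

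The next result lists the constraints on a tolerance set. Its first part extends the symmetric noise result of \cite{ws}, which is the case $p_2=0$.

\begin{proposition}\label{prop:nec}
Let $p_1\ge\dots\ge p_k$. If $p_2<1/k$, then $\Tol(p)=[0,1)$. Otherwise, $\Tol(p)$ is a finite union of open intervals and is contained in $[0,\eps^*)$ for some $\eps^*<1$.
\end{proposition}
\begin{proof}
If $p_2<1/k$, then $p^\eps_2<1/k<p_1^\eps$. By \eqref{eq:local}, an optimal path has $c_1<k$ and $p^\eps_{c_1}\ge1/c_2\ge1/k$. So $c_1=1$.

Let $p_2\ge1/k$. We may assume $p_1>p_2$, since otherwise $\Tol(p)$ is empty. Then $\eps\in\Tol(p)$ if and only if the least cost with $c_1=1$ is smaller than the least cost with $c_1>1$. Both are continuous and piecewise linear in $\lambda$, so $\Tol(p)$ is a finite union of open intervals. For large $\lambda$, optimal paths have $B=0$, that is, at most one cut. But $\cost_p(0,2,k)-\cost_p(0,1,k)=1-kp_2\le0$, so some optimal path has $c_1>1$.
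\end{proof}

\section{Main results}\label{sec:main}

Our first result is that there are no other constraints.

\begin{theorem}\label{thm:sets}
A set $E\subseteq[0,1)$ is the tolerance set of some class distribution if and only if $E=[0,1)$, or $E$ is a finite union of open intervals contained in $[0,\eps^*)$ for some $\eps^*<1$. In the second case, if $E$ consists of at most $j\ge1$ intervals, then for every $k\ge Cj$ there is $p\in\Delta^k$ with $\Tol(p)=E$. The constant $C$ depends only on $\eps^*$.
\end{theorem}

Our second result concerns the severity of the failures. By Lemma~\ref{lem:path}, every $q\in\Delta^k$ and $v\in\Gamma(q)$ satisfy
\begin{equation}\label{eq:size}
|\argmax v|\cdot\max_i q_i\le1.
\end{equation}
Within this limit the size of the tie can be prescribed, however dominant the Bayes label is in the clean data.

\begin{theorem}\label{thm:sizes}
Fix $\pi,\eps^*\in(0,1)$ and an integer $M\ge2$. There is a constant $C$ with the following property. Let $0=\eps_0<\dots<\eps_n=\eps^*$, let $m_1,\dots,m_n\in[M]$, and let $k\ge Cn$. Then there is $p\in\Delta^k$ with $\pi=p_1>p_2\ge\dots\ge p_k$ and $p_2\le C/k$ such that
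\[
\argmax v=[m_s]\quad\text{for all }v\in\Gamma(p^\eps)
\]
whenever $\eps\in[\eps_{s-1},\eps_s]\setminus\{\eps_1,\dots,\eps_{n-1}\}$ and $m_s\,p_1^\eps<1$.
\end{theorem}

A different link function cannot resolve these ties. All minimizers are constant on $[m_s]$, so permuting the first $m_s$ entries of $p$ changes the Bayes label without changing $\Gamma(p^\eps)$.

Both theorems come from one construction, which occupies the next two subsections.

\subsection{Designing tail sums}

We will specify the tail sums of a weight vector at a few points and fill in the rest by convexity.

\begin{definition}
A \emph{design} is a set of \emph{nodes} $\mathcal V$ with $\{0,1,k\}\subseteq\mathcal V\subseteq\{0,\dots,k\}$, together with a function $D:\mathcal V\to\mathbb R$ with $D(k)=0$. Let $\hat D$ be the largest convex function on $[0,k]$ that is at most $D$ on $\mathcal V$, and let $d_i=\hat D(i-1)-\hat D(i)$. The design is \emph{regular} if $\hat D(1)=D(1)$ and $d_k>-1$. A \emph{node path} is a path with all entries in $\mathcal V$. It is \emph{minimal} at $\mu$ if, among node paths, it minimizes
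\[
J_\mu(\bc)=\sum_{j=0}^{l-1}\big[c_{j+1}D(c_j)+\mu\,c_j(k-c_{j+1})\big].
\]
\end{definition}

We call the $j$-th summand the cost of the \emph{edge} $(c_j,c_{j+1})$. For a regular design and $\mu\ge1$, the vector $w(\mu)=\mu\one+d$ is positive and non-increasing, with total weight $\mu k+D(0)$. The \emph{distribution of the design} is $p=w(1)/(k+D(0))$. Its noisy version $p^\eps$ is proportional to $w(\mu(\eps))$, where
\begin{equation}\label{eq:mu}
\mu(\eps)=\frac{1+\eps D(0)/k}{1-\eps}
\end{equation}
is an increasing bijection from $[0,1)$ to $[1,\infty)$.

\begin{lemma}\label{lem:design}
For a regular design and $\mu\ge1$, the least and greatest values of $|\argmax v|$ over $v\in\Gamma(w(\mu))$ are the least and greatest first steps of minimal node paths.
\end{lemma}
\begin{proof}
Define $\hat J_\mu$ on all paths by using $\hat D$ in place of $D$. By the identity behind \eqref{eq:noise}, its minimizers are the optimal paths for $w(\mu)$. Call a node a \emph{contact} if $\hat D=D$ there. The nodes $0,1,k$ are contacts, and $\hat D$ is affine between consecutive contacts.

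Suppose that an optimal path has a cut that is not a contact. Slide this cut in either direction until it first meets a contact or another cut. Over this range the cost is affine and is minimized at an interior point, so it is constant. The cut cannot meet another cut $c$, because deleting the repetition would then save $cT(c)>0$. So it reaches a contact in both directions, and the left one is at least $1$.

By always sliding left, we obtain an optimal path through contacts whose first step is no larger than the original one. By always sliding right, and deleting a cut that reaches $k$, we obtain one whose first step is no smaller. Now $\hat J_\mu\le J_\mu$ on node paths, with equality on paths through contacts. Hence the two paths just obtained are minimal node paths, and every minimal node path is optimal. Lemma~\ref{lem:path} completes the proof.
\end{proof}

\subsection{Switching between middle nodes}

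The next proposition lets the least likely classes select the position of a cut much higher in the ranking.

\begin{proposition}\label{prop:switch}
Fix an integer $M\ge2$ and reals $\beta>1$ and $H\ge1$. Put
\[
R=\lceil12\beta\rceil,\qquad K=\lceil60MR^M\beta\rceil,\qquad N=\lfloor k/K\rfloor,\qquad a_r=R^rN\quad(r\in[M]).
\]
There is $C=C(M,\beta,H)$ such that the following holds for all $n\ge1$ and $k\ge Cn$. Let $1=\mu_0\le\dots\le\mu_n=\beta$ and $r_1,\dots,r_n\in[M]$. Let $m\in[M]$ and $\delta_1>\dots>\delta_m\ge1$, where $\delta_1\le Hk$ and $\delta_i\le H$ for $i\ge2$. Then there is a regular design whose nodes are, in increasing order, the \emph{head nodes} $0,\dots,m$, the \emph{middle nodes} $a_1,\dots,a_M$, $n$ \emph{bottom nodes}, and $k$, such that:
\begin{enumerate}
\item $D(c)=\hat D(c)=\delta_{c+1}+\dots+\delta_m$ at each head node $c$, and $d_{m+1}<1$.
\item For $\mu\in[1,\beta]$, each minimal node path has exactly one middle node. The middle nodes that occur are exactly the $a_{r_s}$ with $\mu\in[\mu_{s-1},\mu_s]$.
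\item If $\delta_1\le H$, then for every $\mu\ge1$ each minimal node path has a middle node.
\end{enumerate}
\end{proposition}
\begin{proof}[Sketch of proof]
A path ending in $(a,k-b,k)$ pays $\mu ab$ for the edge $(a,k-b)$. Increasing the noise therefore drives the product $ab$ down, but leaves $a$ free to move in either direction. We assign to the $s$-th window a bottom node $k-b_s$ such that $a_{r_s}b_s$ decreases slowly with $s$. We then choose $D(k-b_s)$ recursively so that consecutive pairs $(a_{r_s},b_s)$ tie exactly at $\mu_s$. The full proof, which rules out all other paths, is in Appendix~\ref{app:main}.
\end{proof}

Note that $R$ and $K$ do not depend on $H$, so $H$ may be chosen in terms of them. In the two proofs below, we enlarge $C$ whenever we need $k$ to be large.

\subsection{Proof of Theorem~\ref{thm:sets}}

Proposition~\ref{prop:nec} gives necessity and realizes $[0,1)$. Let $E\subseteq[0,\eps^*)$ be a union of at most $j$ open intervals. Put $\mu^*=2/(1-\eps^*)$, $\beta=3\mu^*$, $M=2$ and $\kappa_r=K/R^r-1$. Take $m=1$ and $\delta_1=H=2\mu^*\kappa_2$. For large $k$, \eqref{eq:mu} gives $\mu(\eps^*)\le\mu^*$.

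List the components of $E$ and of $[0,1)\setminus E$ from left to right. There are $n\le2j+1$ of them, and some may be single points. Let $[\mu_{s-1},\mu_s]$ be the closure of the image of the $s$-th component under \eqref{eq:mu}, with the last one truncated at $\beta$. Set $r_s=2$ for components of $E$ and $r_s=1$ for the others. Let $p$ be the distribution of the design from Proposition~\ref{prop:switch}. By part 1, $p_1>p_2$.

The cost of the initial segment $(0,1,a_r)$ minus that of $(0,a_r)$ is
\[
\delta_1+\mu(k-a_r)-a_r\delta_1=(a_r-1)\Big(\mu\,\frac{k-a_r}{a_r-1}-\delta_1\Big).
\]
The fraction tends to $\kappa_r$ as $k\to\infty$, and $\kappa_1>R\kappa_2>\delta_1$. So for large $k$ the difference is negative if $r=2$ and $\mu\le\mu^*$. It is positive if $r=2$ and $\mu\ge\beta$, and also if $r=1$ and $\mu\ge1$.

Let $\eps\in E$. The components of $[0,1)\setminus E$ are closed, so $\mu(\eps)$ lies in no window with $r_s=1$. By part 2, every minimal node path begins with $(0,1,a_2)$, and Lemma~\ref{lem:design} gives $\eps\in\Tol(p)$. Now let $\eps\notin E$. If $\mu(\eps)\le\beta$, then by part 2 some minimal node path begins with $(0,a_1)$. If $\mu(\eps)>\beta$, then by part 3 each one begins with $(0,a_1)$ or $(0,a_2)$. In both cases $\eps\notin\Tol(p)$. \qed

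\subsection{Proof of Theorem~\ref{thm:sizes}}

Put $\omega=\pi/(1-\pi)$, $\beta=(1+\omega)/(1-\eps^*)$ and $m=M$. Define
\[
\delta_r=\frac{3\beta K}{R^r}\quad(2\le r\le M),\qquad
\delta_1=\frac{\pi(k+\delta_2+\dots+\delta_M)-1}{1-\pi}=\omega k+O(1).
\]
For large $k$ these satisfy the hypotheses of Proposition~\ref{prop:switch} with $H=\max\{\delta_2,\omega+1\}$, and $\mu(\eps^*)\le\beta$. Apply the proposition with $r_s=m_s$ and with $\mu_s=\mu(\eps_s)$ for $s<n$. By part 1, the distribution of the design has $p_1=\pi$, $p_2=O(1/k)$ and $p_1>\dots>p_{M+1}$.

Let $\eps$ be as in the theorem, and write $r=m_s$ and $w=w(\mu(\eps))$. By part 2, each minimal node path runs through head nodes to $a_r$, and this initial segment has least cost among all such segments. By the identity behind \eqref{eq:noise}, we may compare segments using the terms $c_{j+1}T(c_j)$. For large $k$ we have $k/2\le T(c)\le2\beta k$ at all head nodes.

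The segment is not $(0,a_r)$, because inserting $1$ changes its cost by $T(0)-a_rw_1<0$. Let $c\ge1$ be its last head node and $c'$ the entry before it. If $c<r$, moving $c$ up by one changes the cost by
\[
T(c')-a_rw_{c+1}\le2\beta k-a_r\delta_r=2\beta k-3\beta NK<0.
\]
If $c>r$, moving $c$ down by one changes it by
\[
a_rw_c-T(c')\le a_r\beta+a_r\delta_{r+1}-\tfrac k2\le\tfrac k{60}+\tfrac k4-\tfrac k2<0.
\]
Hence $c=r$. If $c'\ge2$, moving $c'$ down by one changes the cost by at most $M(\beta+\delta_2)-k/2<0$. So the segment is $(0,r,a_r)$, or $r\ge2$ and it is $(0,1,r,a_r)$. The second costs $T(0)-rw_1$ more than the first, and this is positive because $rp^\eps_1<1$.

Thus every minimal node path has first step $r$. By Lemma~\ref{lem:design}, $|\argmax v|=r$ for all $v\in\Gamma(p^\eps)$. Since $w_r>w_{r+1}$ and minimizers preserve order, $\argmax v=[r]$. \qed

\section{Accuracy curves}\label{sec:acc}

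Let $P$ be a distribution on $\mathcal X\times[k]$, where $\mathcal X$ is finite, and let $\eta(x)\in\Delta^k$ be the conditional distribution of the label. A \emph{population WW classifier at level $\eps$} selects $v(x)\in\Gamma(\eta(x)^\eps)$ for each $x$ and predicts a uniformly random element of $\argmax v(x)$. Its \emph{accuracy} is measured on clean data from $P$.

\begin{corollary}\label{cor:acc}
Let $\eps^*\in(0,1)$ and let $\alpha:[0,\eps^*]\to[0,1]$ be continuous. The following are equivalent.
\begin{enumerate}
\item $\alpha(\eps)\ge1/\lfloor1/(1-\eps)\rfloor$ for all $\eps\in[0,\eps^*]$.
\item For every $\delta>0$ there are $k$ and $P$, with Bayes error at most $\delta$, such that for all $\eps\in[0,\eps^*]$ every population WW classifier at level $\eps$ has accuracy within $\delta$ of $\alpha(\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume 2, and take $P$ with Bayes error at most $\theta^2<1/4$. By Markov's inequality, the Bayes label has probability at least $1-\theta$ on a set of instances of mass at least $1-\theta$. On this set, $\argmax v(x)$ contains the Bayes label, and by \eqref{eq:size} it has at most $\lfloor1/((1-\theta)(1-\eps))\rfloor$ elements. The accuracy is therefore at least $(1-\theta)^2$ divided by this integer. Letting $\theta\downarrow0$ gives 1, since the floor function is right-continuous.

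Assume 1, and let $\delta<1$. Put $\pi=1-\delta/4$, $I=\lceil4/\delta\rceil$ and $M=\lceil1/(1-\eps^*)\rceil$. Choose a grid $0=\eps_0<\dots<\eps_n=\eps^*$, with $n\ge2$, such that $\alpha$ varies by at most $\delta/4$ over any two consecutive cells. For each $s$, choose $m_{s,1},\dots,m_{s,I}\in\{1,\lfloor1/(1-\eps_{s-1})\rfloor\}$ whose reciprocals have average within $1/I$ of $\alpha(\eps_{s-1})$. Choose $\zeta>0$ with $I\zeta$ smaller than the length of every cell.

Give $\mathcal X=[I]^2$ the uniform distribution. Let $\eta(i,j)$ be supplied by Theorem~\ref{thm:sizes} for the sizes $m_{s,i}$ and the interior levels $\eps_s+j\zeta$, using a common $k>M/(1-\pi)$. In the $s$-th window we have $\eps\ge\eps_{s-1}$, so $m_{s,i}[\eta(i,j)^\eps]_1\le\pi+M/k<1$. Away from the interior levels, the accuracy at $(i,j)$ is therefore within $1-\pi$ of $1/m_{s,i}$. A given $\eps$ is an interior level for at most one $j$. For every other $j$, the accuracy averaged over $i$ is within $3\delta/4$ of $\alpha(\eps)$. Averaging over $j$ proves 2.
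\end{proof}

If the Bayes error is exactly zero, the accuracy is $1$ at every level \cite{ws}. Corollary~\ref{cor:acc} shows that this conclusion is not stable uniformly in $k$ once $\eps$ exceeds $1/2$.

\section{Counting the alternations}\label{sec:count}

We first show that the number of classes in Theorem~\ref{thm:sets} has the right order.

\begin{proposition}\label{prop:count}
Let $p\in\Delta^k$. Then $\Tol(p)$ has at most $\binom k3$ components. If it has boundary points $\eps_1,\dots,\eps_n\in(0,1)$ whose odds $\eps_s/(1-\eps_s)$ are linearly independent over $\mathbb Q$, then $k\ge n$.
\end{proposition}
\begin{proof}
Sort $p$, and consider the concave function $\lambda\mapsto\min_\bc\{\cost_p(\bc)+\lambda B(\bc)\}$. The set of optimal paths is constant between its breakpoints, so each boundary point in $(0,1)$ gives a breakpoint. The integer $B(\bc)$ counts the triples $(x,c_j+1,z)$ in $[k]^3$ with $x\le c_j$ and $z>c_{j+1}$. These triples are increasing, so $0\le B\le\binom k3$ and there are at most $\binom k3$ breakpoints. Unless $\Tol(p)=[0,1)$, each component has its right endpoint in $(0,1)$. This proves the first claim.

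At a breakpoint, two paths with different values of $B$ tie. Solving for $\lambda$ shows that $\eps/(1-\eps)=k\lambda$ is a rational combination of $p_1,\dots,p_k$. This proves the second claim.
\end{proof}

Alternation is not confined to designed distributions. It occurs under massive noise for a standard model of label frequencies.

\begin{proposition}\label{prop:zipf}
Let $p\in\Delta^k$ follow Zipf's law, $p_i\propto1/i$. For all large $k$, the set $\Tol(p)$ has at least $\frac{\ln k}{4\ln\ln k}-2$ components.
\end{proposition}

Finally, suppose that corrupted labels are drawn from an arbitrary $\nu\in\Delta^k$. Define
\[
\Tol(p,\nu)=\{\eps\in[0,1):(1-\eps)p+\eps\nu\in\Omega\}.
\]
The polynomial bound now fails, even if the noise itself favors the Bayes label.

\begin{theorem}\label{thm:asym}
Over all $p,\nu\in\Delta^k$ with $\argmax p=\argmax\nu=\{1\}$, the largest number of components of $\Tol(p,\nu)$ is $k^{\Theta(\log k)}$.
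\end{theorem}
\begin{proof}[Sketch of proof]
The upper bound follows from Lemma~\ref{lem:path} and Gusfield's bound. For the lower bound, we find a distribution whose optimal ordered partitions correspond to the monotone paths in a square grid. Small perturbations of it induce arbitrary edge weights, and the top bucket records the direction in which the shortest path leaves its source. See Appendix~\ref{app:count} for the full proof.
\end{proof}

\section{Conclusion and future work}

We determined the sets of symmetric noise levels at which the WW-hinge loss can recover the Bayes label, and the accuracy curves that it can have on nearly noiseless problems. In general, success at one noise level implies nothing about lower levels. Our results concern population minimizers over all functions, and we have not optimized the constants. It would be useful to know how much of the oscillation survives regularization and finite samples. We also leave open the exact order of the largest number of components under symmetric noise, which we have placed between $\Omega(k)$ and $\binom k3$.

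\newpage
\appendix

\section{Organization of contents}

Appendix~\ref{app:main} proves Proposition~\ref{prop:switch}. Appendix~\ref{app:count} proves Proposition~\ref{prop:zipf} and Theorem~\ref{thm:asym}.

\section{Main results}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:switch}}

Implied constants depend only on $M,\beta,H$. Put $\sigma=R^MN^2$ and $\tau=\beta\sigma$. Since $\tau$ has order $k^2$ and $n\le k/C$, each quantity below that is $O(nk)$ is at most $\tau/4$ in absolute value once $C$ is large. We also take $C$ so large that $M^2Kn\le N/5$ and $N\ge6M$.

\paragraph{The nodes.}
For $s\in[n]$, define
\[
b_s=R^{M-r_s}\big(N+M^2K(n-s)\big),\qquad \sigma_s=a_{r_s}b_s .
\]
The bottom nodes are the numbers $k-b_s$. They are distinct, because the factor in parentheses is strictly decreasing in $s$ and lies in $[N,\frac65N]$, while $R>\frac65$. We have
\begin{equation}\label{eq:sizes}
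N\le a_r,b_s\le R^MN\le\frac{k}{60M},\qquad
\sigma\le\sigma_s\le\tfrac65\sigma,\qquad
\sigma_s-\sigma_{s+1}=R^MNM^2K>M^2k.
\end{equation}

\paragraph{The values.}
Define $D$ at the head nodes by the formula in part 1. Every edge leaving a head node then has nonnegative cost. Let $f_r(\mu)$ be the least cost of a segment from $0$ to $a_r$ through head nodes. The segment $(0,1,a_r)$ shows that $0\le f_r(\mu)=O(k)$ on $[1,\beta]$. Moreover, $f_r$ is continuous and piecewise linear, with slopes in $[0,M^2k]$.

Set $D(a_r)=-X_r/k$ and $D(k-b_s)=-Y_s/k$, where $X_r=(8M+2r)\tau$ and $Y_s$ is chosen below. Among node paths whose only middle and bottom nodes are $a_r$ and $k-b_s$, the least cost is
\begin{equation}\label{eq:g}
g_{r,s}(\mu)=f_r(\mu)-\Big(1-\frac{b_s}k\Big)X_r+\mu a_rb_s-Y_s .
\end{equation}
Write $g_s=g_{r_s,s}$. Let $Y_1=4M\tau$, and define $Y_{s+1}$ recursively by the equation $g_{s+1}(\mu_s)=g_s(\mu_s)$.

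To estimate these numbers, put $W_s=Y_s+(1-b_s/k)X_{r_s}$. The recursion reads
\[
W_{s+1}-W_s=f_{r_{s+1}}(\mu_s)-f_{r_s}(\mu_s)+\mu_s(\sigma_{s+1}-\sigma_s)=O(k),
\]
so $|W_s-W_1|\le\tau/4$. Also $b_sX_r/k\le\tau/6$ by \eqref{eq:sizes}, and any two of the $X_r$ differ by at most $2(M-1)\tau$. Hence $|Y_s-Y_1|\le2M\tau$, and
\begin{equation}\label{eq:XY}
2M\tau\le Y_s\le6M\tau,\qquad(8M+2)\tau\le X_r\le10M\tau .
\end{equation}

\paragraph{Regularity and part 1.}
Each middle or bottom node $c$ lies in $[N,k-N]$ and has $D(c)\ge-10M\tau/k\ge-N/6$. Consider the function that interpolates $D$ linearly on $[0,m]$ and equals $-(c-m)/5$ for $c\ge m$. It is convex, and it is at most $D$ at all nodes because $N\ge6M$. Thus $\hat D=D$ at the head nodes, and $d_{m+1}\le1/5$. The affine function $-(k-c)/6$ is also at most $D$ at all nodes, so $d_k\ge-1/6$.

\paragraph{Paths with two nodes of the same kind.}
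Let $\mu\ge1$. Every edge leaving a middle or bottom node costs at least $-10M\tau$. An edge joining two middle nodes or two bottom nodes costs at least
\[
-10M\tau+Nk/2\ge-10M\tau+KN^2/2\ge20M\tau .
\]
Apart from such edges, a path has at most two edges that leave middle or bottom nodes. Therefore
\begin{equation}\label{eq:double}
\text{a node path with at least two middle nodes or at least two bottom nodes has }J_\mu\ge0 .
\end{equation}

\paragraph{Part 2.}
Let $\mu\in[1,\beta]$. By \eqref{eq:g},
\[
g_1(\mu)\le\tfrac14\tau+\tfrac16\tau-(8M+2)\tau+\tfrac65\tau-4M\tau<-12M\tau .
\]
A node path with at most one middle or bottom node in total costs at least $-10M\tau$. Together with \eqref{eq:double}, this shows that a minimal node path has exactly one node of each kind. It remains to minimize \eqref{eq:g} over $r$ and $s$.

Let $j=r-r_s\ne0$. Then
\[
g_{r,s}(\mu)-g_s(\mu)\ge-\tfrac14\tau-2j\Big(1-\frac{b_s}k\Big)\tau+\mu\sigma_s(R^j-1).
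\]
If $j\ge1$, the last term is at least $j(R-1)\sigma\ge3j\tau$, so the right side is positive. If $j\le-1$, the right side is at least $(-\frac14+\frac32-\frac65)\tau>0$. Hence a minimizing pair has $r=r_s$.

By \eqref{eq:sizes} and the bound on the slopes of $f_r$, the function $g_{s+1}-g_s$ is strictly decreasing. It vanishes at $\mu_s$, so it has the sign of $\mu_s-\mu$. Since the $\mu_s$ are non-decreasing, the minimizers of $s\mapsto g_s(\mu)$ are exactly those $s$ with $\mu_{s-1}\le\mu\le\mu_s$.

\paragraph{Part 3.}
Let $\mu\ge1$. By \eqref{eq:XY} and \eqref{eq:double}, a node path without a middle node costs at least $-6M\tau$. If $\delta_1\le H$, the path $(0,a_1,k)$ costs $a_1D(0)-X_1\le kMH-(8M+2)\tau<-6M\tau$. \qed

\section{Counting the alternations}\label{app:count}

\subsection{Proof of Proposition~\ref{prop:zipf}}

The noisy versions of $p$ are proportional to $w_i=1/i+\rho/k$, where $\rho\ge0$ increases with $\eps$. We consider $\ln^3k\le\rho\le\sqrt k$. All estimates are for $k\to\infty$, uniformly over this range and over optimal paths.

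Put $D(c)=\sum_{c<i\le k}1/i$, so that $D(0)\le1+\ln k$. For an optimal path, \eqref{eq:local} gives
\begin{equation}\label{eq:zipf}
c_1\le\rho+D(0),\qquad c_j\le\frac{c_{j+1}}{\Theta_j}\le c_j+1\quad(1\le j<l),
\end{equation}
where
\[
\Theta_j=D(c_{j-1})+\rho\Big(1-\frac{c_{j-1}+c_{j+1}}k\Big)>0 .
\]
If $l\le2$, then $c_1+1\ge k/D(0)$, which contradicts the first inequality in \eqref{eq:zipf}. So $l\ge3$. Write $(a',a,b)=(c_{l-3},c_{l-2},c_{l-1})$.

\paragraph{The last cut.}
Since $\Theta_{l-1}=D(a)-\rho a/k>0$, we have $a<kD(0)/\rho=o(k)$, and hence $D(a)\ge\frac12\ln\rho$. Either $a'=0$ or \eqref{eq:zipf} applies to $a'$, and in both cases $a'\le2a/\rho<k/\rho$.

Replace $a$ and $b$ by $\lceil k/\rho\rceil$ and $\lceil k/\ln\rho\rceil$. By \eqref{eq:noise}, we may compare the two paths using the nonnegative edge costs $c'D(c)+(\rho/k)c(k-c')$. The three new edges cost $O(k)$, $O(k)$ and at most $k\ln\ln\rho$. The old edge $(a,b)$ costs at least $\frac12b\ln\rho$. Optimality therefore forces $b=o(k)$.

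It follows that, for $1\le j\le l-2$,
\begin{equation}\label{eq:theta}
\Theta_j=\rho\Big(1+O\Big(\frac{\ln k}\rho+\frac{c_{j+1}}k\Big)\Big)=(1+o(1))\rho .
\end{equation}
Since $b+1\ge k/D(0)$, we have $b/\rho\to\infty$, and so $a=(1+o(1))b/\rho$. Then
\[
(1+o(1))\frac kb=\Theta_{l-1}=\ln\rho+\ln\frac kb+o(1).
\]
As $k/b\to\infty$, this gives $b=(1+o(1))k/\ln\rho$.

\paragraph{The first cut.}
By \eqref{eq:zipf} and \eqref{eq:theta}, consecutive cuts have ratio at least $\rho/2$. So $l=O(\ln k)$, and the error terms in \eqref{eq:theta} sum to $o(1)$. Iterating \eqref{eq:zipf} now gives
\begin{equation}\label{eq:first}
c_1\le\frac{b}{\Theta_1\cdots\Theta_{l-2}}=(1+o(1))\frac{k}{\rho^{\,l-2}\ln\rho}\le c_1+2 .
\end{equation}

For an integer $2\le q\le\ln k/(4\ln\ln k)$ and $x\in\{\frac32,4\}$, let $\rho(q,x)>1$ solve $k=x\rho^q\ln\rho$. It lies in our range when $k$ is large. At this value of $\rho$, the middle of \eqref{eq:first} is $(x+o(1))\rho^{\,q-l+2}$. Since $1\le c_1\le(1+o(1))\rho$, we must have $l-2=q$. Hence every optimal path has $c_1=1$ when $x=\frac32$, and $c_1>1$ when $x=4$. Finally,
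\[
\rho(q,4)<\rho(q,\tfrac32)<\rho(q-1,4),
\]
so the tolerated levels given by different $q$ lie in different components. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}

Consider a directed acyclic graph with a source and a sink, whose edge weights are affine functions of a real parameter $t$. The length of a shortest path is piecewise linear in $t$. The \emph{$n$-grid} has vertex set $\{0,\dots,n\}^2$, unit edges directed right and up, source $(0,0)$ and sink $(n,n)$. We use the following two facts.

\begin{theorem}[{Gusfield \cite{gusfield}; Gajjar and Radhakrishnan \cite[Theorem 1 and Section 1.1]{gr}}]\label{thm:param}
On a graph with $n$ vertices, the shortest path length has $n^{O(\log n)}$ linear pieces. On the $n$-grid, there are weights for which it has $n^{\Omega(\log n)}$ pieces.
\end{theorem}

For the upper bound in Theorem~\ref{thm:asym}, split $[0,1)$ into at most $\binom k2+1$ intervals, on each of which one permutation sorts $(1-\eps)p+\eps\nu$. On such an interval, Lemma~\ref{lem:path} gives a parametric shortest path problem on $k+1$ vertices. The set of optimal paths is constant in the interior of each linear piece. So $\Tol(p,\nu)$ has $k^{O(\log k)}$ components.

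For the lower bound, index the unit squares of the $n$-grid by column $i\in[n]$ and row $j\in[n]$. Encode a path from source to sink by setting $x_{ij}=1$ if square $(i,j)$ lies below the path, and $x_{ij}=0$ otherwise. The paths are then the integer points of the order polytope \cite{stanley}
\[
\mathcal O_n=\{x\in[0,1]^{n\times n}:x_{ij}\le x_{i+1,j},\ x_{ij}\ge x_{i,j+1}\}.
\]
The entry $x_{11}$ records whether the first edge goes up. Up to a term independent of the path, the length is $\sum_{ij}g_{ij}(t)x_{ij}$. Here $g_{ij}(t)$ is the weight of the left and top sides of the square minus the weight of its bottom and right sides.

\begin{lemma}\label{lem:corner}
There are affine weights on the $(2n+1)$-grid and parameters $t_1<\dots<t_F$, with a unique shortest path at each, along which $x_{11}$ changes $n^{\Omega(\log n)}$ times.
\end{lemma}
\begin{proof}
Take the weighted $n$-grid of Theorem~\ref{thm:param}, and choose one parameter in the interior of each of its $F$ pieces. After a small generic change of the constant terms, the shortest paths at these parameters are unique and distinct. So for some square $z$, the entry $x_z$ changes at least $(F-1)/n^2$ times.

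Place copies of this grid on $[n+1,2n+1]\times[0,n]$ and $[0,n]\times[n+1,2n+1]$. Join each copy to the new source and sink by boundary edges of weight $0$, and give all other edges a prohibitive weight. In the first copy, also prohibit the horizontal edges above $z$ in its column. In the second, prohibit those below $z$. At each chosen parameter, the unique shortest path is the old one, placed in the copy that permits it. Its first edge records $x_z$.
\end{proof}

Next, we realize $\mathcal O_n$ as a set of WW minimizers. It appears as a face of the semiorder arrangement $\{v_y-v_z=1\}$, which is used in \cite{ws} to study the embedding cardinality.

\begin{lemma}\label{lem:grid}
Let $k\ge n^2+2n$, and fix affine weights on the $n$-grid and a compact interval of parameters. There is an affine map $t\mapsto p(t)\in\Delta^k$ on this interval such that $\argmax p(t)=\{1\}$, and $p(t)\in\Omega$ if and only if every shortest path at $t$ has $x_{11}=0$.
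\end{lemma}
\begin{proof}
The classes are the $n^2$ squares together with \emph{anchors} $o_0,\dots,o_{k-n^2-1}$, where $o_0$ is class $1$. Give square $(i,j)$ the level $i+j-1$ and anchor $o_m$ the level $m$. For $x\in\mathcal O_n$, extended by $0$ on the anchors, put
\[
v_y(x)=x_y-\mathrm{level}(y).
\]
Fix $x^*$ in the interior of $\mathcal O_n$ and let $v^*=v(x^*)$. For $y\ne z$, set $\theta_{yz}$ equal to $1$, $\frac12$ or $0$ according as $v^*_y-v^*_z$ is less than, equal to or greater than $1$. Let $\mathcal F$ be the set of $v$ for which $v_y-v_z$ is at most, equal to or at least $1$ in these three cases, respectively.

We claim that $\mathcal F=v(\mathcal O_n)+\mathbb R\one$. We have
\[
v_y(x)-v_z(x)-1=x_y-x_z+\mathrm{level}(z)-\mathrm{level}(y)-1 .
\]
If $\mathrm{level}(z)-\mathrm{level}(y)\ne1$, this is nonzero at $x^*$ and keeps its weak sign on $\mathcal O_n$. Otherwise it equals $x_y-x_z$, which vanishes identically for two anchors. For all other such pairs it is nonzero at $x^*$ and keeps its weak sign, because any two squares on consecutive levels are comparable in the order defining $\mathcal O_n$. This proves $\supseteq$.

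Conversely, let $v\in\mathcal F$ with $v_{o_0}=0$, and put $x_y=v_y+\mathrm{level}(y)$. The equalities between consecutive anchors give $x=0$ on the anchors. Comparing a square of level $m$ with $o_{m-1}$ and $o_m$ gives $0\le x_y\le1$. Comparing adjacent squares gives the remaining inequalities of $\mathcal O_n$. This proves the claim.

Let $Q$ be the generator of the Markov chain with rates $\theta_{yz}$, so that $[Qv]_y=\sum_{z\ne y}\theta_{yz}(v_z-v_y)$. The chain is irreducible: every other class leads to $o_0$, and $o_{m-1}$ leads to every class of level $m$. Let $p^*>0$ be its stationary distribution. Since $h(t)\ge\theta(1-t)$ for $\theta\in[0,1]$, we have
\begin{equation}\label{eq:gen}
[L(v)]_y\ge\sum_{z\ne y}\theta_{yz}+[Qv]_y ,
\end{equation}
with equality for all $y$ if and only if $v\in\mathcal F$. As $\langle p^*,Qv\rangle=0$ for all $v$, we get $\Gamma(p^*)=\mathcal F$.

Thus $\gamma(p^*)$ consists of the partitions $\bS(x)$ with $\varphi(\bS(x))=v(x)$, where $x$ ranges over the integer points of $\mathcal O_n$. The top bucket of $\bS(x)$ is $\{o_0\}$ if $x_{11}=0$, and it also contains the square $(1,1)$ if $x_{11}=1$. Furthermore, $\argmax p^*=\{o_0\}$. Indeed, if $p^*_y\ge p^*_{o_0}$ for some $y\ne o_0$, then by \eqref{eq:swap}, exchanging these two entries of $v^*$ gives a minimizer with $v_y>v_{o_0}$. No point of $\mathcal F$ has this property.

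Extend $g(t)$ to the anchors, affinely in $t$, so that its entries sum to $0$. By irreducibility, the image of $Q^\top$ is $\one^\perp$. So there is an affine $\xi(t)$ with $Q^\top\xi(t)=g(t)$, and after subtracting a multiple of $p^*$ its entries sum to $0$. Put $p(t)=p^*+\zeta\xi(t)$. For small $\zeta>0$ and all $t$ in the interval, we have $p(t)\in\Delta^k$, $\argmax p(t)=\{o_0\}$ and $\gamma(p(t))\subseteq\gamma(p^*)$. By the equality case of \eqref{eq:gen},
\[
\langle p(t),\ell(\bS(x))\rangle=\zeta\sum_{ij}g_{ij}(t)x_{ij}+(\text{a term independent of }x).
\]
Hence $\gamma(p(t))$ corresponds to the set of shortest paths at $t$, and Lemma~\ref{lem:top} completes the proof.
\end{proof}

Given a large $k$, let $n$ be the largest integer with $(2n+1)^2+2(2n+1)\le k$. Apply Lemma~\ref{lem:grid} to the weighted $(2n+1)$-grid of Lemma~\ref{lem:corner} on the interval $[t_1,t_F+1]$. Set $p=p(t_1)$ and $\nu=p(t_F+1)$. Membership in $\Omega$ changes $n^{\Omega(\log n)}$ times along the segment from $p$ to $\nu$. Since $n=\Theta(\sqrt k)$, the set $\Tol(p,\nu)$ has $k^{\Omega(\log k)}$ components. \qed

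\end{document}
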